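\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\tr}{{\rm tr}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}. }
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\qed}{\hspace*{\fill}$\nabla$\par}
\begin{document}

\title{{\bf One Late Transient per Input: A Sharp Limit for Continuous Adaptive Tracking of an Unknown Linear Reference System}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many arbitrarily late transients must occur when an unknown minimum phase plant, of known order and relative degree, tracks an unknown linear reference system. The reference system has $M$ measured inputs, bounded signals, the same order as the plant and no smaller relative degree. The answer is $M$, regardless of the number of unknown parameters. When the reference system's high frequency gains are uncertain, every continuous controller with uniformly bounded states can be forced through $M$ late transients. Conversely, a smooth output feedback controller keeps the tracking error below one decaying exponential plus $M$ two-sided exponentials, uniformly over bounded families of systems and inputs, with no excitation condition on the reference system. In contrast, the gradient schemes of Tao (2024), started from stabilizing but mismatched parameters, have no finite count. Measurement noise with a small known bound $\delta$ adds a term of order $\delta^\kappa$ to the error bound. With one input and a Lipschitz constant independent of $\delta$, the exponent $\kappa$ must tend to zero as the order grows at fixed relative degree.
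\end{abstract}

\noindent{\bf Keywords}: Adaptive control, bursting, lower bounds, output tracking, reference model system, transient performance.

\section{Problem Description}
We study a plant (the follower)
\begin{equation}
\dot x(t)=Ax(t)+bu(t),\quad y(t)=cx(t),
\label{plant}
\end{equation}
and a reference system (the leader)
\begin{equation}
\dot x_m(t)=A_mx_m(t)+B_mu_m(t),\quad y_m(t)=c_mx_m(t),
\label{leader}
\end{equation}
with $x,x_m\in R^n$, $u,y,y_m\in R$ and $u_m\in R^M$. All matrices are unknown. The follower measures $u_m$ but has no influence on it. The tracking error is $e(t)=y(t)-y_m(t)$.

\hd{The asymptotic tracking problem}
For $M=1$, Tao \cite{t1} constructed four adaptive controllers which keep all signals bounded and give $e(t)\to0$. This result does not say when the error becomes small. A follower can experiment on itself, but not on its leader, which may rest for a long time and then move. Some late transient should therefore be expected. Since the controllers of \cite{t1} adapt up to $4n-1$ gains, one might also expect that the leader can disclose its parameters one at a time, causing a new transient each time.

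\hd{The transient counting problem}
A {\it run} consists of a plant, a leader, their initial states and an input $u_m$. We ask how close to uniform the convergence of $e(t)$ can be made over a family $\mathcal S$ of runs.

\begin{defn}
The burst number of a controller on $\mathcal S$ is the least integer $q\ge0$ for which there is a function $\Phi$, decreasing to zero, such that every run has times $t_1,\ldots,t_q$ with
\begin{equation}
|e(t)|\le\Phi\Big(\min_{0\le i\le q}|t-t_i|\Big),\quad t\ge0,\quad t_0=0.
\label{burst}
\end{equation}
It is infinite if there is no such $q$.
\end{defn}

The times depend on the run, while $\Phi$ does not. Burst number $0$ means uniform convergence. Burst number $1$ means uniform convergence away from one instant. The problem is to find the least achievable burst number.

\section{Technical Background}
\hd{MRAC background}
We write $s$ for the differentiation operator as well as the Laplace variable. A filter output $W(s)[v]$ has zero initial conditions. Model reference adaptive control (MRAC) uses the signal $r_m=P_m(s)[y_m]$, where $P_m$ is stable and its degree is the plant relative degree $n^*$. The method of \cite{t1} is to parametrize the unavailable $r_m$ by measured leader signals and to update the parameters by normalized gradient laws. We use the assumptions of \cite{t1}, without the sign of $k_p$ or the stabilizability and detectability of the leader.

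\begin{description}
\item[Assumption (A1):] $c(sI-A)^{-1}b=k_pZ(s)/P(s)$, where $k_p\ne0$, $P(s)=\det(sI-A)$, and $Z$ is monic and stable of degree $n-n^*$. The integers $n$ and $n^*$ are known.
\item[Assumption (A2):] $c_mA_m^iB_m=0$ for $0\le i<n^*-1$, the input $u_m$ is piecewise continuous, and $u_m$ and $x_m$ are bounded.
\end{description}

A family $\mathcal S$ of such runs is {\it bounded} if its plants lie in a compact set of triples satisfying (A1), and $A_m$, $B_m$, $c_m$, $x(0)$, $\sup|x_m|$ and $\sup|u_m|$ have a common bound. At {\it noise level} $\delta$, the measurements of $y$, $y_m$ and $u_m$ carry piecewise continuous errors of size at most $\delta$. Burst numbers refer to $\delta=0$.

Let $w$ be the vector of measurements. A controller
\begin{equation}
\dot z=f(z,w),\quad u=h(z,w),\quad z(0)=z_0,
\label{ctrl}
\end{equation}
of any finite order is {\it regular} on $\mathcal S$ if closed-loop solutions are unique and global, and $(z,w)$ stays in one compact set on which $f$ and $h$ are continuous. It is {\it $K$-Lipschitz} if $f$ and $h$ have Lipschitz constant $K$ on that set. Regularity excludes sliding modes and gains that grow without bound.

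\hd{Contributions of this paper}
We prove the following.
\begin{enumerate}
\item[(i)] Every regular controller has burst number at least $M$ if each leader input has an uncertain gain of relative degree $n^*$, however small the uncertainty. Measuring $x$ and $x_m$ does not help (Theorem \ref{lower}).
\item[(ii)] For each $\alpha>0$, one smooth controller using only $y$, $y_m$ and $u_m$ is regular on every bounded family and ensures
\begin{equation}
|e(t)|\le Ce^{-\alpha t}+C\sum_{i=1}^Me^{-\alpha|t-t_i|},
\label{env}
\end{equation}
where $C$ depends only on the family and $\alpha$ (Theorem \ref{upper}). Thus, in the setting of \cite{t1}, the optimal burst number is one for every order $n$.
\item[(iii)] The schemes of \cite{t1} have infinite burst number when started from stabilizing but mismatched parameters (Proposition \ref{grad}).
\item[(iv)] At a small known noise level $\delta$, (\ref{env}) holds with an added term $C\delta^\kappa$, $\kappa>0$, and with a Lipschitz constant independent of $\delta$. For $M=1$, no such design has $\kappa>n^*/(n+n^*)$ (Theorem \ref{noise}).
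\end{enumerate}

\hd{Paper organization}
Section 3 gives the lower bounds. Section 4 constructs the controller, and Section 5 analyzes it.

\hd{Literature review}
The results of \cite{t1} were extended to multivariable, discrete-time and nonlinear systems in \cite{t2}, again with asymptotic tracking as the objective. Exponential convergence is classically obtained from persistent excitation \cite{bs}. Later work weakens this to a rank condition on recorded data \cite{cmj}, interval excitation \cite{ora}, partial excitation \cite{cao}, or an image condition on the data \cite{wbw}. These estimates depend on when and how well the data meet the condition, which the follower cannot arrange. Switching with increasing gains \cite{md} achieves a tolerance fixed in advance. The word ``burst'' is borrowed from \cite{and}.

The closest counting result known to us is that for regulation-triggered batch least squares \cite{kkk}, where a dimension argument bounds the number of parameter changes by the number of parameters. Here the dimension is taken over the rational functions, which replaces the number of parameters by the number of inputs. The exact-data form of this idea belongs to the behavioral theory of unfalsified models \cite{wil}, and is related to Titchmarsh's convolution theorem \cite{tit}. Section 5.2 proves the uniform quantitative form needed for feedback control. Our adaptive law is a rescaled least squares law with fading regularization, an idea studied in discrete time in \cite{lpb}. To our knowledge, neither the optimal count nor the bound (\ref{env}) has appeared before.

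\section{Lower Bounds}
We use one observation repeatedly. Suppose there is $c_0>0$ such that, for arbitrarily large $T$, some run has $|e|\ge c_0$ at $q$ times which are at distance at least $T$ from each other and from $0$. Then the burst number is at least $q$. Indeed, once $\Phi(T/2)<c_0$, these times must be served in (\ref{burst}) by distinct $t_i$, none equal to $0$.

\subsection{Bound for All Regular Controllers}
\begin{thm}\label{lower}
Fix a plant and a leader satisfying (A1) and (A2), with $A_m$ stable. Let $b_0$ be such that $c_m(sI-A_m)^{-1}b_0$ has relative degree $n^*$. Suppose $\mathcal S$ contains the runs from zero initial states, with $|u_m|\le1$, of this plant and the leaders
\[
(A_m,\;B_m+b_0\vartheta^T,\;c_m),\quad\vartheta\in\{0,1\}^M.
\]
Then every regular controller on $\mathcal S$ has burst number at least $M$, even if $w=(x,y,x_m,y_m,u_m)$.
\end{thm}
\pf For $T\ge2$, let the $i$th entry of $u_m$ be $1$ on $[iT,iT+1]$ and $0$ elsewhere. Take two vectors $\vartheta,\vartheta'$ which first differ in entry $i$, and mark the second run by primes. The two runs coincide up to time $iT$.

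All state derivatives are uniformly bounded, and $u_m$ is the same in both runs. Hence the arguments of $h$ differ by $O(\tau)$ on $[iT,iT+\tau]$. By uniform continuity, $|u-u'|=o(1)$ there as $\tau\to0$, uniformly in $T$, $\vartheta$ and $\vartheta'$. Since $ce^{At}b=O(t^{n^*-1})$,
\[
|y-y'|(iT+\tau)=o(\tau^{n^*}).
\]
On the other hand,
\[
|y_m-y_m'|(iT+\tau)=\frac{|c_mA_m^{n^*-1}b_0|}{n^*!}\,\tau^{n^*}(1+O(\tau)).
\]
So there are $\tau\in(0,1)$ and $c_0>0$, independent of $T$, such that one of the two runs has $|e(iT+\tau)|\ge c_0$. This error does not depend on the later entries of $\vartheta$. Choosing $\vartheta_1,\ldots,\vartheta_M$ in turn gives one run with $|e(iT+\tau)|\ge c_0$ for all $i$. \qed

\subsection{Bound for the Gradient Schemes}
In each scheme of \cite{t1}, let $X$ collect the plant, leader and filter states, and let $\theta$ collect all adapted parameters. The closed loop has the form
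\[
\dot X=F(\theta)X+B(\theta)u_m,\quad e=c_eX,
\]
with $F$ and $B$ smooth. The filtered regressor, the auxiliary signal and the estimation error are linear in $X$. Hence $|\dot\theta|\le C|X|^2$ for $\theta$ in a bounded set.

\begin{prop}\label{grad}
Suppose $F(\theta(0))$ is stable and the transfer function from $u_m$ to $e$, with $\theta$ frozen at $\theta(0)$, is nonzero. There are $c_0,\tau,T_0>0$ such that, for every $q\ge1$ and $T\ge T_0$, some input with $|u_m|\le1$ gives, from $X(0)=0$,
\[
|e(iT+\tau)|\ge c_0/\sqrt q,\quad i=1,\ldots,q.
\]
Thus the burst number is infinite on any family containing these runs.
\end{prop}
\pf The response of the frozen loop to a unit pulse on $[0,1]$ decays exponentially and has a value $e_0\ne0$ at some time $\tau$. Apply pulses of height $\epsilon=c_1/\sqrt q$ on $[iT,iT+1]$, $i=1,\ldots,q$. For $T\ge T_0$, with $T_0$ independent of $q$, the frozen response at each $iT+\tau$ has size at least $\epsilon|e_0|/2$.

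Let $r>0$ be small. While $|\theta-\theta(0)|\le r$, a quadratic Lyapunov function for $F(\theta(0))$ shows that $|X|\le C\epsilon$, that $\int|X|^2\le Cq\epsilon^2=Cc_1^2$, and that $e$ is within $Cr\epsilon$ of the frozen response. Choose $r$ with $Cr\le|e_0|/4$. Then choose $c_1\le1$ so small that $\int|\dot\theta|<r$. The parameters never leave the ball, and $c_0=c_1|e_0|/4$ has the stated property. \qed

\subsection{Bound under Measurement Noise}
\begin{thm}\label{noise}
Let $M=1$ and fix a plant satisfying (A1). Suppose $\mathcal S$ contains the runs from zero initial states, with $|u_m|\le1$, of this plant and the leaders
\[
x_{m,j}=(s+1)^{-j}[u_m],\quad y_m=\vartheta_1x_{m,n^*}+\vartheta_2x_{m,n},\quad\vartheta\in[0,2]^2.
\]
For each $K$ there are $c_0,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $T\ge2$, every regular $K$-Lipschitz controller measuring $(y,y_m,u_m)$ at noise level $\delta$ has a run and a noise for which $|e|$ reaches $c_0\delta^{n^*/(n+n^*)}$ in both $[T,T+1]$ and $[2T,2T+1]$.
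\end{thm}
\pf We put noise on $y_m$ only. By Gronwall's inequality there is $\tau_0\in(0,1]$, depending only on $K$ and the plant, with the following property. Take two runs with the same $u_m$, and with the same $(x,z)$ at the start of an interval of length at most $\tau_0$. If their measurements of $y_m$ have maximal difference $d$ on that interval, then $|y-y'|\le d/2$ there. So in one of the runs $y$ deviates from the measured $y_m$ by at least $d/4$.

Choose a smooth $\varphi\ne0$ supported in $[0,1]$, with $|\varphi|\le1$, so small that
\[
U_\tau(t)=\tau^n(s+1)^n[\varphi(t/\tau)]
\]
satisfies $|U_\tau|\le1$ for all $\tau\le1$. This input produces $x_{m,j}=\tau^n(s+1)^{n-j}[\varphi(t/\tau)]$, which is supported in $[0,\tau]$. For small $\tau$, $\max|x_{m,n^*}|\ge c_1\tau^{n^*}$ with a constant $c_1>0$. Set
\[
\tau=\delta^{1/(n+n^*)},\quad u_m(t)=U_\tau(t-T)+U_{\tau_0}(t-2T),
\]
and let $\vartheta_1\in\{1,2\}$ and $\vartheta_2\in\{0,\tau^{n^*}\}$.

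During the first pulse $|\vartheta_2x_{m,n}|\le\delta$, and we let the noise cancel this term. The noise is zero at other times. The states $(x,z)$ up to time $2T$ then do not depend on $\vartheta_2$. One value of $\vartheta_1$ gives an error of at least $c_1\tau^{n^*}/4-\delta$ during the first pulse. With this $\vartheta_1$, one value of $\vartheta_2$ gives an error of at least $\tau^{n^*}\tau_0^n\max|\varphi|/4$ during the second. Since $\delta=o(\tau^{n^*})$, the result follows. \qed

\medskip
Letting $T\to\infty$ and then $\delta\to0$ proves the restriction on $\kappa$ in contribution (iv).

\section{Output Feedback Control Design}
Fix a rate $\alpha>0$ and a noise level $\delta\in[0,1]$. The design uses the constants
\begin{gather*}
N=n+n^*-1,\quad p=(M+1)n+N,\quad D=n+(M+2)N,\quad E=(M+1)D,\\
a=2\alpha,\quad\mu=36En^*\alpha,\quad\lambda=20\mu,\quad\sigma=\delta^{1/(4p+3)},
\end{gather*}
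and $H(s)=1/(s+a)$, $P_m(s)=(s+a)^{n^*}$. We abbreviate $\varepsilon=\sigma^{1/5}$, so that $\delta\le\varepsilon$.

\hd{Parametrization}
We parametrize the plant and the leader in the same way. Consider either system, with input $v$, output $\eta$, characteristic polynomial $P_0$ and numerator row $Z_0$ of degree at most $n-n^*$. Division gives
\[
(s+a)^N=Q_0P_0+R_0,\quad\deg Q_0=n^*-1,\quad\deg R_0<n.
\]
Since $P_0(s)[\eta]=Z_0(s)[v]$, the signal $\eta-H^NQ_0Z_0[v]-H^NR_0[\eta]$ is annihilated by $(s+a)^N$. It is therefore a linear combination of the entries of
\[
\psi(t)=e^{-at}[1,t,\ldots,t^{N-1}]^T.
\]
Define the column vectors
\begin{align*}
\zeta^\circ&=\big(H^j[v],\;H^j[\eta]\;\;(n^*\le j\le N),\;\;\psi\big),\\
\omega^\circ&=P_m(s)[\zeta^\circ]=\big(H^j[v],\;H^j[\eta]\;\;(0\le j<n),\;\;P_m(s)[\psi]\big),
\end{align*}
of dimension at most $p$. For a constant vector $\theta^*$, which is uniformly bounded on a bounded family,
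\begin{equation}
\eta=\theta^{*T}\zeta^\circ,\quad P_m(s)[\eta]=\theta^{*T}\omega^\circ.
\label{par}
\end{equation}
Let $\zeta$ and $\omega$ be the same vectors formed from the measured signals. They differ from $\zeta^\circ$ and $\omega^\circ$ by $O(\delta)$. Subscripts $p$ and $m$ refer to the plant and the leader. The first entry of $\omega_p$ is $u$, and the first entry of $\theta_p^*$ is $k_p$.

\hd{Adaptive parameter update laws}
For each system, with $\hat\eta$ its measured output, we use
\begin{align}
\dot\theta&=-\chi\,\Gamma\zeta(\zeta^T\theta-\hat\eta)+\lambda\gamma\,\Gamma\theta,&\theta(0)&=0,\label{law1}\\
\dot\Gamma&=-\chi\,\Gamma\zeta\zeta^T\Gamma-\lambda\gamma\,\Gamma(I-\Gamma),&\Gamma(0)&=I,\label{law2}
\end{align}
where
\[
\chi=g(t)\,d(|\Gamma\zeta|),\quad\gamma=d(\varpi),\quad\varpi=\tr[\Gamma(I-\Gamma)].
\]
The dead zone is $d(r)=1-\sigma/\max\{r,\sigma\}$ if $\delta>0$, and $d\equiv1$ if $\delta=0$. For the leader, $g\equiv1$. For the plant, $g$ is smooth with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The terms containing $\lambda$ increase the weight of old data, which is the reverse of a forgetting factor.

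\hd{Adaptive control law}
Write $\theta_p=(\hat k,\bar\theta_p)$ and $\omega_p=(u,\bar\omega_p)$. Choose a smooth probing pulse $u_0\ne0$ supported in $[1,2]$, and a smooth $g_0$ with values in $[0,1]$, equal to $0$ on $[0,4]$ and to $1$ on $[5,\infty)$. The control is
\begin{equation}
u=u_0(t)+g_0(t)\,\frac{\hat k}{\hat k^2+e^{-at}}\,\big(\theta_m^T\omega_m-\bar\theta_p^T\bar\omega_p\big).
\label{u}
\end{equation}
The vector $\psi$ is generated by a stable linear system, and $g$, $g_0$, $u_0$ are smooth functions of its first entry $e^{-at}\in[0,1]$. So the controller has the form (\ref{ctrl}). For $\delta=0$ it is smooth wherever the denominator in (\ref{u}) is positive. It depends only on $n$, $n^*$, $M$, $\alpha$ and $\delta$.

\section{Adaptive Control System Properties}
Below, $C$ and the constants in $O(\cdot)$ do not depend on time, the run, the noise or $\delta$.

\subsection{Adaptive Law Properties}
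The first lemma shows that the current estimate fits old data with an error that decays exponentially in the age of the data.

\begin{lem}\label{adapt}
Suppose $|\zeta|,|\dot\zeta|,|\theta^*|\le K$ and $|\hat\eta-\theta^{*T}\zeta|\le K\delta$ on the support of $g$. Then (\ref{law1})--(\ref{law2}) ensure:
\begin{enumerate}
\item[(i)] $0<\Gamma\le I$ and $|\Gamma\theta|\le C(\varpi+\sigma)$. Moreover, $\theta-\theta^*=\Gamma v_1$ and $\dot\theta=\Gamma v_2$ with $|v_1|,|v_2|\le C$.
\item[(ii)] If $g=1$ on $[\tau,\tau+1]$, then $|\Gamma(t)\zeta(\tau)|\le C(e^{-2\mu(t-\tau)}+\varepsilon)$ for all $t\ge\tau$.
\end{enumerate}
\end{lem}
\pf The matrix $Q=\Gamma^{-1}$ satisfies
\[
\dot Q=\chi\zeta\zeta^T+\lambda\gamma(Q-I),\quad\frac{d}{dt}(Q\theta)=\chi\zeta\hat\eta+\lambda\gamma Q\theta.
\]
With $k(t,r)=\chi(r)\exp(\lambda\int_r^t\gamma)$, these give
\begin{equation}
Q=I+\int_0^tk(t,r)\zeta(r)\zeta^T(r)\,dr,\quad\theta=(I-\Gamma)\theta^*+\Gamma\nu,
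\label{Q}
\end{equation}
where $|\nu|\le K^2\delta\int_0^tk(t,r)\,dr$. Hence the solution is global, $0<\Gamma\le I$, and $\Gamma$ is nonincreasing. Part (i) follows from (\ref{Q}) and (\ref{law1}) once $|\nu|\le C\sigma$. This is immediate for $\delta=0$.

Let $\delta>0$. Since $\tr\,\dot\Gamma\le-\chi|\Gamma\zeta|^2\le-\chi\sigma^2$, we have $\int_0^\infty\chi\le p/\sigma^2$. The function
\[
V=\log\det(\Gamma+\sigma I)-\log\det(I-\Gamma+\sigma I)
\]
satisfies $|V|\le p\log(2/\sigma)$. If $\varpi_j$ are the eigenvalues of $\Gamma(I-\Gamma)$, then
\[
\dot V\le-\lambda\gamma\sum_j\frac{(1+2\sigma)\varpi_j}{\varpi_j+\sigma+\sigma^2}\le-\lambda\gamma\frac{\varpi}{\varpi+\sigma}\le-\frac{\lambda\gamma}2,
\]
because $\gamma>0$ implies $\varpi>\sigma$. Thus $\lambda\int_0^\infty\gamma\le4p\log(2/\sigma)$, and $|\nu|\le C\delta\sigma^{-4p-2}=C\sigma$.

For (ii) we may assume $t\ge\tau+1$. By (\ref{Q}), for every $t'$,
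\[
\int_0^{t'}k(t',r)|\Gamma(t')\zeta(r)|^2dr=\varpi(t')\le p.
\]
If $\gamma\ge1/2$ on $[\tau+1,t]$, take $t'=t$. Otherwise take $t'\in[\tau+1,t]$ with $\varpi(t')<2\sigma$. In both cases
\[
\int_\tau^{\tau+1}\chi(r)|\Gamma(t')\zeta(r)|^2dr\le C\Delta,\quad\Delta=e^{-\lambda(t-\tau)/2}+\sigma.
\]
For $t''\le t$, monotonicity gives
\[
|\Gamma(t)\zeta(r)|^2\le\zeta^T(r)\Gamma(t'')\zeta(r)\le K|\Gamma(t'')\zeta(r)|.
\]
Use $t''=t'$ where $\chi(r)\ge1/2$. Elsewhere use $t''=r$, noting that $|\Gamma(r)\zeta(r)|<2\sigma$ there. It follows that $\int_\tau^{\tau+1}|\Gamma(t)\zeta(r)|^4dr\le C\Delta$. Since $\zeta$ is bounded and Lipschitz, $|\Gamma(t)\zeta(\tau)|^5\le C\Delta$, which is (ii). \qed

\subsection{Reference System Properties}
The count $M$ has the following source. A parameter error defines a residual signal, which is related to $u_m$ by a polynomial row with $M$ entries. Any $M+1$ such rows are linearly dependent over the polynomials. Suppose one residual starts to move while the later ones remain zero. If its row depended on theirs, it would solve a homogeneous differential equation, and such a solution cannot start from zero. The next two lemmas make this argument quantitative.

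For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. For bounded degrees, $\|q_1q_2\|$ and $\|q_1\|\,\|q_2\|$ agree up to constant factors.

\begin{lem}\label{onset}
Let $L\ge1$ and $J=(-L-1,L+1)$. Let $w$ be $K$-Lipschitz on $J$, with $|w(t)|\le K\min\{1,e^{2\mu t}\}$. Suppose that, as distributions on $J$,
\[
q(s)[w]=\sum_{k=0}^Es^k[g_k],\quad\deg q\le E,\quad|g_k|\le\bar g.
\]
Then $\beta=\max_{[0,1]}|w|$ satisfies
\[
\|q\|\,\beta^{6E}\le C\big(e^{\mu L}\bar g+e^{-\mu L}\|q\|\big),
\]
where $C$ depends only on $K$, $\mu$ and $E$.
\end{lem}
\pf Assume $\|q\|=1$ and $\beta>0$, and put $\Delta=e^{\mu L}\bar g+e^{-\mu L}$. Take a smooth cutoff $\varphi$ supported in $J$ and equal to $1$ on $[-L,L]$, with derivative bounds independent of $L$. For $z=\mu+i\xi$, define
\[
W(\xi)=\int\varphi(t)w(t)e^{-zt}dt.
\]
Since $|w(t)e^{-\mu t}|\le Ke^{-\mu|t|}$, we have $|W|\le C$. Test the equation against $\varphi(t)e^{-zt}$. The terms on the left containing a derivative of $\varphi$ are supported in $L\le|t|\le L+1$. Therefore
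\[
|q(z)W(\xi)|\le C(1+|z|)^E\Delta.
\]
Let $z_k$ be the roots of $q$. From $1+|z_k|\le(1+|z|)(1+|z-z_k|)$ we get
\[
\frac1{|q(z)|}\le\prod_k\frac{1+|z_k|}{|z-z_k|}\le(1+|z|)^E\prod_k\Big(1+\frac1{|z-z_k|}\Big).
\]
Using $|W|\le C|W|^{1/(2E)}$, we obtain
\begin{equation}
|W(\xi)|\le C\Delta^{1/(2E)}(1+|\xi|)\Big(1+\sum_k|\xi-{\rm Im}\,z_k|^{-1/2}\Big).
\label{W}
\end{equation}
There is a subinterval of $[0,1]$ of length $l=\beta/(2K)$ on which $w$ has constant sign and $|w|\ge\beta/2$. Pair $\varphi we^{-\mu t}$ with a fixed nonnegative smooth bump, rescaled to have this support and unit mass. Its Fourier transform is $O((1+l|\xi|)^{-3})$. Parseval's identity and (\ref{W}) give
\[
\beta\le C\int|W(\xi)|(1+l|\xi|)^{-3}d\xi\le C\Delta^{1/(2E)}l^{-2}.
\]
Hence $\beta^3\le C\Delta^{1/(2E)}$. \qed

\begin{lem}\label{count}
Let $\dot X=FX+Bv$ on $[0,\infty)$, with $X\in R^D$ and $v\in R^M$, and let $\ell(t)$ be a row vector for each $t\ge0$. Suppose $F$, $B$, $X$, $v$ and $\ell$ are bounded by $K$, and
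\begin{equation}
|\ell(t)X(\tau)|\le K\big(e^{-2\mu(t-\tau)}+\varepsilon\big),\quad0\le\tau\le t.
\label{past}
\end{equation}
Put $\beta(t)=\max_{t\le\tau\le t+1}|\ell(t)X(\tau)|$. Then there are times $t_1,\ldots,t_M$ such that, with $t_0=0$,
\[
\beta(t)\le C\sum_{i=0}^Me^{-\mu|t-t_i|/(36E)}+C\varepsilon^{1/(72(M+1)E)},\quad t\ge0,
\]
where $C$ depends only on $K$, $\mu$, $D$ and $M$.
\end{lem}
\pf Let $L_0\ge1$ be a large constant, to be fixed below. Whenever $\beta(t)>0$, put
\[
L(t)=\max\Big\{L_0,\;\frac{12E}\mu\log\frac1{\beta(t)}\Big\},\quad I(t)=[t-3L(t),\,t+3L(t)].
\]
Call $I(t)$ {\it late} if $0\notin I(t)$ and $\varepsilon\le e^{-6\mu(M+1)L(t)}$. We first show that no $M+1$ late intervals are pairwise disjoint.

\hd{A polynomial identity}
Suppose such intervals exist, with centers $\tau_1<\cdots<\tau_{M+1}$. Write $L_i=L(\tau_i)$ and $w_i=\ell(\tau_i)X$. With $\Lambda(s)=\det(sI-F)$,
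\[
\Lambda(s)[w_i]=R_i(s)[v],\quad R_i(s)=\ell(\tau_i)\,{\rm adj}(sI-F)B,
\]
as distributions. Let $\Delta_i$ be the largest norm of a square minor that uses all the rows $R_i,\ldots,R_{M+1}$. Set $\Delta_{M+2}=1$. Set $\Delta_1=0$, since there are only $M$ columns.

Fix $i$. Let $q_i$ be a minor of $R_{i+1},\ldots,R_{M+1}$ with norm $\Delta_{i+1}$, taking $q_i=1$ if $i=M+1$. Border this minor with the row $R_i$ and with any one column, placed first, and expand along that column. The cofactors do not depend on the chosen column, so
\[
q_iR_i+\sum_{j>i}q_jR_j=\bar R.
\]
Each entry of $\bar R$ is zero or, up to sign, a minor counted in $\Delta_i$. For $j>i$, the cofactor $q_j$ uses all the rows $R_{j+1},\ldots,R_{M+1}$. Laplace expansion along those rows gives $\|q_j\|\le C\Delta_{j+1}$. Consequently
\begin{equation}
(q_i\Lambda)(s)[w_i]=\bar R(s)[v]-\sum_{j>i}(q_j\Lambda)(s)[w_j],
\label{syz}
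\end{equation}
where all degrees are at most $E$.

\hd{Induction on the minors}
We prove, for $i=M+1,\ldots,1$, that
\begin{equation}
\Delta_{i+1}\le e^{2\mu L_i}\Delta_i.
\label{ind}
\end{equation}
Consider the times $\tau_i+t$ with $|t|<L_i+1$, which are all positive. Lateness gives $\varepsilon\le\exp(-6\mu\sum_lL_l)$. Hence (\ref{past}) implies
\[
|w_i(\tau_i+t)|\le C\min\{1,e^{2\mu t}\}.
\]
For $j>i$, disjointness gives $\tau_j-\tau_i-t\ge L_i+3S_j$, where $S_j=\sum_{i<l\le j}L_l$. Hence
\[
|w_j(\tau_i+t)|\le Ce^{-2\mu L_i-6\mu S_j}.
\]
The induction hypothesis gives $\Delta_{j+1}\le e^{2\mu S_j}\Delta_{i+1}$. So Lemma \ref{onset} applies to (\ref{syz}) with
\[
\bar g=C\big(\Delta_i+e^{-2\mu L_i}\Delta_{i+1}\big).
\]
Now $\|q_i\Lambda\|$ is comparable to $\Delta_{i+1}$, and $\beta(\tau_i)^{6E}\ge e^{-\mu L_i/2}$. Therefore
\[
e^{-\mu L_i/2}\Delta_{i+1}\le C\big(e^{\mu L_i}\Delta_i+e^{-\mu L_i}\Delta_{i+1}\big),
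\]
with $C$ independent of $L_0$. Choosing $L_0$ with $e^{\mu L_0/2}\ge2C$ gives (\ref{ind}). But (\ref{ind}) for all $i$ contradicts $\Delta_1=0$ and $\Delta_{M+2}=1$.

\hd{Choice of the times}
Let $t_1$ be the infimum of the right endpoints of the late intervals. Every late interval missing $t_1$ lies strictly to its right. Any finite disjoint collection of such intervals can be enlarged by a late interval whose right endpoint is close to $t_1$. So no $M$ of them are pairwise disjoint. Repeating this standard greedy step gives $t_1,\ldots,t_M$ which meet every late interval; unused times are set to $0$.

Finally, $\beta(t)\le Ce^{-\mu L(t)/(12E)}$ whenever $\beta(t)>0$. Either $I(t)$ contains one of $t_0,\ldots,t_M$, so that $L(t)\ge|t-t_i|/3$, or $e^{-6\mu(M+1)L(t)}<\varepsilon$. In both cases the stated bound follows. \qed

\subsection{Closed-loop System Properties}
\begin{thm}\label{upper}
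Under (A1) and (A2), for every bounded family $\mathcal S$ there are $C,\delta_0>0$ such that the following holds at each noise level $\delta\in[0,\delta_0]$. The controller (\ref{law1})--(\ref{u}) designed for that level is regular and $C$-Lipschitz on $\mathcal S$, and all closed-loop signals are bounded by $C$. For each run and noise there are times $t_1,\ldots,t_M$ such that, with $t_0=0$,
\begin{equation}
|e(t)|\le C\sum_{i=0}^Me^{-\alpha|t-t_i|}+C\delta^\kappa,\quad\kappa=\frac1{360(4p+3)(M+1)En^*}.
\label{main}
\end{equation}
\end{thm}
\pf The leader signals are bounded, and $u=u_0$ on $[0,4]$. So Lemma \ref{adapt} applies to both adaptive laws. On any fixed finite interval, the plant and its filters then obey a linear equation with uniformly bounded coefficients and forcing. As the controller equations are locally Lipschitz, solutions are unique and global. The rest of the proof has five parts.

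\hd{The nominal loop}
Let $X$ consist of $x$, $\psi$, and the noise-free filter states $H^j[u]$, $H^j[y]$, $1\le j\le N$. Write $\dot X=FX+Bu$. For a bounded row vector $k^*$, (\ref{par}) reads
\[
P_m(s)[y]=\theta_p^{*T}\omega_p^\circ=k_p\tilde u,\quad\tilde u=u-k^*X.
\]
The matrix $F_c=F+Bk^*$ is stable. To see this, suppose it has an eigenvector with eigenvalue $s_0$, ${\rm Re}\,s_0\ge0$. The $\psi$ component is zero, and the filter components are $(s_0+a)^{-j}u$ and $(s_0+a)^{-j}y$. The condition $\tilde u=0$ becomes
\[
k_pQ_0(s_0)Z(s_0)u+R_0(s_0)y=0.
\]
Together with $P(s_0)y=k_pZ(s_0)u$, this gives $(s_0+a)^Ny=0$. The system $(s_0I-A)x-bu=0$, $cx=0$ has determinant $k_pZ(s_0)\ne0$. So the whole eigenvector vanishes, a contradiction.

The matrices $F_c$ lie in a compact set of stable matrices. By the Cayley--Hamilton theorem, $e^{F_ct}$ is a combination of the powers $F_c^j$, $j<\dim X$, with coefficients that decay exponentially, uniformly on this set. Also, for bounded $\xi$, the vector $F_c^j\xi-F^j\xi$ is a combination of $B,\ldots,F^{j-1}B$ with bounded coefficients. Variation of constants therefore gives
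\begin{equation}
X(t)=\sum_{j<\dim X}\big(a_j(t)F^jX(0)+b_j(t)F^jB\big),\quad|a_j(t)|,|b_j(t)|\le CU(t),
\label{X}
\end{equation}
where $U(t)=1+\sup_{[0,t]}|\tilde u|$. In particular, $|X|+|u|\le CU$.

\hd{The plant estimate}
Fix $t\ge4$ and put $\varepsilon_p=e^{-2\mu t}+\varepsilon$. Let $\ell$ be the row vector for which $\ell X(\cdot)$ is a given entry of $\Gamma_p(t)\zeta_p^\circ(\cdot)$. Lemma \ref{adapt}(ii) gives $|\ell X(\tau)|\le C\varepsilon_p$ for $0\le\tau\le2$.

Let $\Lambda(s)=\det(sI-F)$. On the solutions of $\Lambda(s)[\phi]=0$, normed by their initial data, the maps
\[
\phi\mapsto\phi|_{[0,1]},\qquad\phi\mapsto(\phi*u_0)|_{[0,2]}
\]
are injective. For the first this follows from analyticity. For the second, let $R/\Lambda$ be the Laplace transform of $\phi$. If the convolution vanishes on $[0,2]$, then $R(s)[u_0]=0$ there. Since $u_0$ vanishes on $[0,1]$ but not on $[0,2]$, this forces $R=0$. By compactness, both maps are bounded below uniformly on $\mathcal S$.

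Apply the first map to $\ell e^{F\tau}X(0)$, which equals $\ell X(\tau)$ on $[0,1]$. Subtract this free response on $[0,2]$ and apply the second map to $\ell e^{F\tau}B$. With the Cayley--Hamilton theorem we obtain
\[
|\ell F^jX(0)|+|\ell F^jB|\le C\varepsilon_p,\quad0\le j\le\dim X+n^*.
\]
The corresponding entry of $\Gamma_p(t)\omega_p^\circ(t)$ is $\ell P_m(F)X(t)+\ell F^{n^*-1}Bu(t)$. By (\ref{X}), it is $O(\varepsilon_pU)$. The coefficient $\ell F^{n^*-1}B$ is an entry of the first column of the symmetric matrix $\Gamma_p(t)$. Since $\theta_p-\theta_p^*=\Gamma_pv_1$, we conclude that
\begin{equation}
|(\theta_p-\theta_p^*)^T\omega_p^\circ|\le C\varepsilon_pU,\quad|\hat k-k_p|\le C\varepsilon_p.
\label{pe}
\end{equation}

\hd{Signal boundedness}
Take $T_0\ge5$ large and $\delta_0$ small. For $t\ge T_0$, (\ref{pe}) gives $|\hat k|\ge|k_p|/2$, and (\ref{u}) becomes
\[
\theta_p^T\omega_p=\theta_m^T\omega_m-e^{-at}u/\hat k.
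\]
Using (\ref{pe}) and $2\mu\ge a$, we get
\begin{equation}
k_p\tilde u=\theta_m^T\omega_m^\circ+O\big((e^{-at}+\varepsilon)U\big).
\label{ut}
\end{equation}
After enlarging $T_0$ and reducing $\delta_0$, this gives $|\tilde u(t)|\le C+U(t)/2$ for $t\ge T_0$. Since $U(T_0)\le C$, the function $U$ and all closed-loop signals are uniformly bounded.

\hd{Regularity}
The denominator in (\ref{u}) is bounded away from zero along all runs. It remains to check that the dead zones are Lipschitz uniformly in $\delta$. The map $v\mapsto d(|v|)v$ is $1$-Lipschitz, which covers the terms containing $\chi$. The terms containing $\gamma$ have the form $\lambda d(\varpi)v$, where $|v|\le C(\varpi+\sigma)$ by Lemma \ref{adapt}(i). For $\delta>0$ and $\varpi\le\varpi'$,
\[
0\le d(\varpi')-d(\varpi)\le\frac{\varpi'-\varpi}{\max\{\varpi,\sigma\}}.
\]
Hence $|d(\varpi')v'-d(\varpi)v|\le|v'-v|+C(\varpi'-\varpi)$. So $f$ and $h$ are $C$-Lipschitz on the closure of the set of visited points.

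\hd{The tracking error}
Put $\tilde\theta=\theta_m-\theta_m^*$. By (\ref{par}), (\ref{ut}) and boundedness on $[0,T_0]$,
\begin{equation}
P_m(s)[e]=\tilde\theta^T\omega_m^\circ+O(e^{-at}+\varepsilon),\quad t\ge0.
\label{ee}
\end{equation}
The leader, its noise-free filters and $\psi$ form a linear system of order $D$ with input $u_m$. The entries of $\zeta_m^\circ$ are among its states. Let
\[
\beta(t)=\max_{t\le\tau\le t+1}|\Gamma_m(t)\zeta_m^\circ(\tau)|_\infty,
\]
and let $\ell(t)$ represent an entry attaining the maximum. Lemma \ref{adapt}(ii) gives (\ref{past}). So Lemma \ref{count} and the choice of $\mu$ yield times $t_1,\ldots,t_M$ with
\[
\beta(t)^{1/n^*}\le C\,\mathcal E(t),\quad\mathcal E(t)=\sum_{i=0}^Me^{-\alpha|t-t_i|}+\delta^\kappa.
\]

Put $\zeta_j=(s+a)^j[\zeta_m^\circ]$, so that $\zeta_{n^*}=\omega_m^\circ$. The $n^*$th derivative of $\zeta_m^\circ$ is bounded. Apply Taylor's formula to $\Gamma_m(t)\zeta_m^\circ(\cdot)$ on a subinterval of $[t,t+1]$ that starts at $t$ and has length proportional to $\beta(t)^{1/n^*}$. This gives
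\[
|\Gamma_m(t)\zeta_j(t)|\le C\beta(t)^{1/n^*},\quad0\le j<n^*.
\]
By Lemma \ref{adapt}(i), both $\tilde\theta^T\zeta_j$ and $\dot\theta_m^T\zeta_j$ are then $O(\mathcal E)$. The standard swapping identity \cite{is} is
\[
\tilde\theta^T\zeta_{j+1}=(s+a)[\tilde\theta^T\zeta_j]-\dot\theta_m^T\zeta_j.
\]
Using it $n^*$ times in (\ref{ee}), we obtain
\[
e=\tilde\theta^T\zeta_0-\sum_{j=0}^{n^*-1}H^{j+1}[\dot\theta_m^T\zeta_j]+O(e^{-\alpha t}+\varepsilon).
\]
Since $a=2\alpha$, we have $H[\mathcal E]\le\mathcal E/\alpha$. Since also $\varepsilon\le\delta^\kappa$, (\ref{main}) follows. \qed

\begin{cor}
On every bounded family containing the runs of Theorem \ref{lower}, the least burst number of a regular controller is exactly $M$. It is attained by the smooth controller of Section 4 with $\delta=0$.
\end{cor}

For this controller, $\int_0^\infty|e(t)|\,dt$ is uniformly bounded on each bounded family. For small $\epsilon$, the set $\{t:|e(t)|\ge\epsilon\}$ is covered by $M+1$ intervals of length $(2/\alpha)\log((M+1)C/\epsilon)$.

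\subsection{Extensions}
\hd{Known reference systems}
Suppose $r_m=P_m(s)[y_m]$ is available, as in traditional MRAC, and let $\delta=0$. Replace $\theta_m^T\omega_m$ by $r_m$ in (\ref{u}). The same proof gives (\ref{ee}) without its first term, so the burst number is $0$. The late transients are therefore due entirely to the reference system uncertainty.

\hd{Nonlinear reference systems}
Linearity is needed for the count to equal the number of inputs. Take a scalar input $|u_m|\le1$, and $A_m$, $c_m$, $b_0$ as in Theorem \ref{lower}. Consider the leaders
\[
\dot x_m=A_mx_m+b_0\sum_{i=1}^q\vartheta_i\phi_i(u_m),\quad y_m=c_mx_m,\quad\vartheta\in\{0,1\}^q,
\]
where $\phi_i$ is the polynomial of degree $q$ which equals $1$ at $i/q$ and vanishes at the other points $j/q$, $0\le j\le q$. A pulse of height $i/q$ excites only $\phi_i$. So the proof of Theorem \ref{lower} gives burst number at least $q$. Theorem \ref{upper}, applied with the $q$ inputs $\phi_i(u_m)$, attains this value. For these single-input leaders, each unknown parameter does cost one transient.

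\section{Concluding Remarks}
We have shown that the asymptotic tracking result of \cite{t1} can be strengthened, on bounded families, to uniform exponential tracking away from one instant per reference input. No regular controller can guarantee fewer such instants. The order of the reference system does not affect this count, but it does limit the accuracy that can be guaranteed under noise.

The design probes the plant in open loop at the start, and we have not optimized its gains or constants. The noise exponent in (\ref{main}) is much smaller than the ceiling $n^*/(n+n^*)$ of Theorem \ref{noise}, and its optimal value is not determined here.

\end{document}
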